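# How Many Stumps Does It Take to Be Weak on Several Domains?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain adaptation algorithm SLDAB of Habrard, Peyrache and Sebban builds each weak hypothesis as a convex combination of a bounded number of stumps. We ask how many stumps such a combination needs in order to have error below 1/2 on each of $K$ domains, a zero output counting as an error. We assume that some vote has margin $\gamma$ on all $m$ examples and that $2\le K\le\gamma^{-2}$. For real-valued stumps, we construct instances with $m\le\gamma^{-4}$ that require $\Omega(\gamma^{-1}\sqrt{K/\ln(1/\gamma)})$ stumps, and we prove that $O(\gamma^{-1}\sqrt K\ln m)$ always suffice. For $\pm1$-valued stumps, the worst case is, up to logarithms, $1/\gamma$ when $K\le\gamma^{-1/4}$ and $\sqrt K/\gamma$ when $K\ge\gamma^{-2/3}$. For two domains and $\pm1$-valued stumps, we also reach error $1/2-\gamma/4$ on both with $O(\gamma^{-1}\ln(1/\gamma))$ calls to an ordinary weak learner. The upper bounds use the labels of every domain. The lower bounds hold even when these labels are known.

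**Keywords:** Boosting; Domain Adaptation; Sparse Votes; Lower Bounds

## 1. Introduction

Boosting rests on the idea that a hypothesis slightly better than chance is cheap. On a single domain this is justified: if a vote of $\pm1$-valued stumps separates the data, then one stump beats chance under any weighting. In *domain adaptation* (DA), however, the same hypothesis has to serve several distributions at once.

Habrard et al. (2016) meet this difficulty in SLDAB. They require each weak hypothesis to have error below 1/2 on the weighted source sample (their Condition 1). On the unlabeled target sample, they replace accuracy by a condition on margins and divergence (their Condition 2). Since one stump may fail these tests, their Algorithm 2 looks for a convex combination of stumps, and gives up when its size reaches a constant $K_{\rm MAX}$. Their conclusion asks for a better way to generate weak hypotheses and suggests oblique trees.

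In this paper, we study how far this step can be improved. We consider the property that the two conditions stand for, namely an error below 1/2 on every domain. We allow $K$ domains. When all of them are labeled sources, the property is exactly Condition 1 imposed on each. We assume that one vote classifies all $m$ examples with margin $\gamma$, so that the domains do not contradict each other. For $2\le K\le\gamma^{-2}$, we prove the following bounds on the number of stumps, up to absolute constants.

| Stumps | Needed on some instance with $m\le\gamma^{-4}$ | Always sufficient |
|---|---|---|
| values in $[-1,1]$ | $\gamma^{-1}\sqrt{K/\ln(1/\gamma)}$ | $\gamma^{-1}\sqrt K\,\ln m$ |
| values in $\{\pm1\}$ | $\gamma^{-1}+\min(K^2,\gamma^{-1}\sqrt K)$ | $\min(\gamma^{-1}+K^4,\ \gamma^{-1}\sqrt K)\ln m$ |

For instance, $K=1/\gamma$ domains call for $\gamma^{-3/2}$ stumps of either kind, up to logarithms. This is polynomially more than both $K$ and $1/\gamma$, and polynomially less than the $\gamma^{-2}$ stumps of a strong classifier.

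Section 2 reviews earlier work, Section 3 explains the main ideas, and Section 4 fixes the notation. We build the hard instances in Section 5 and prove the bounds in Section 6. Section 7 gives an algorithm for two domains. Section 8 discusses the scope of the results, and Section 9 concludes.

## 2. Related Work

### 2.1. Theoretical Results on the Size of a Vote

Freund (1995) shows that boosting to a small constant error takes order $\gamma^{-2}$ rounds in the worst case. Sampling from a large-margin vote, as in Schapire et al. (1998), gives error below $1/(2K)$ on the average of $K$ domains with $O(\gamma^{-2}\ln(2K))$ stumps. This is the best general upper bound for our problem that we know of. Grønlund et al. (2019) determine the size needed to preserve the minimal margin up to $v$, namely $\Theta(v^{-2}\ln(mv^2))$.

The closest work is Alon et al. (2023). They show that $O(\gamma^{-1}\ln m)$ binary hypotheses fit the whole sample if any aggregation rule is allowed. They also prove, by counting, that accurate weighted votes can need nearly $\gamma^{-2}$ hypotheses. Such lower bounds concern high accuracy. One can transfer them to our problem by making each example its own domain, but this cannot yield more than $K$, since $K$ separable examples are fitted by $K$ stumps.

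The expression $\sqrt d/\gamma$ also appears in da Cunha et al. (2026), for a different quantity: the number of points that votes of decision stumps on $\mathbb R^d$ can shatter with margin $\gamma$.

### 2.2. Boosting and Impossibility Results in DA

Boosting with target labels is studied by Dai et al. (2007), and with several sources by Yao & Doretto (2010). Ben-David et al. (2010) and Ben-David & Urner (2012) show that adaptation can fail for lack of information about the target. Our obstruction concerns representation, so additional labels or computation do not remove it.

## 3. Intuition behind the Bounds

Write the sample as a matrix whose entry $(z,h)$ is the margin of stump $h$ on example $z$. Start from an $n\times n$ matrix of rank at most $d$ with zero row sums, bounded off-diagonal entries, and diagonal entries $-B$. Nearly orthogonal vectors allow $B\approx\sqrt d$. Now overwrite the diagonal with 1. The uniform vote acquires margin $(B+1)/n$.

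A vote of few stumps misses the overwritten entry of most examples. On these examples it acts as a linear form in dimension $d$, and $O(d)$ domains are enough to oppose every such form. Hence order $n\approx\sqrt d/\gamma$ stumps are needed.

The upper bound shows that this is essentially the worst case. A ham sandwich argument gives a hyperplane that is correct or tied on most of each domain, and whose tied examples have rank $O(K)$ on a random pool of stumps. We then break the ties. Outside a rare set of stumps, each tied example seldom departs from a low-rank model, and each departure has size $O(\sqrt K)$.

## 4. Definitions and Notations

Let $Z$ be a set of $m\ge2$ examples $z=(x,y)$ with $y\in\{\pm1\}$. A *domain* is a probability distribution on $Z$. Let $\mathcal H$ be a class of functions with values in $[-1,1]$, closed under negation. We call its members *stumps*, and we call $\mathcal H$ *binary* if they take values in $\{\pm1\}$. We write $u_z(h)=y\,h(x)$ and assume $0<\gamma\le1/2$.

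**Definition 1 (Margin).** $Z$ has margin $\gamma$ if some finitely supported distribution $\pi$ on $\mathcal H$ satisfies $\mathbb E_{h\sim\pi}u_z(h)\ge\gamma$ for all $z\in Z$.

**Definition 2 (Simultaneously Weak Hypothesis).** A function $F$ is simultaneously weak on $D_1,\dots,D_K$ if $D_j(yF(x)>0)>1/2$ for every $j$.

A *combination* is a linear combination of stumps. A nonzero combination can be made convex by negating stumps and rescaling.

Our upper bounds allow any $\mathcal H$. In our lower bounds, $x$ is a vector of features in $[-1,1]$, and $\mathcal H$ consists of the signed features and the constants $\pm1$. We rule out all affine functions of few features. This covers combinations of the real-valued stumps $x_b-\theta$ used in the analysis of Habrard et al. (2016). When the features are $\pm1$, it also covers combinations of the usual stumps $\pm\operatorname{sgn}(x_b-\theta)$.

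## 5. Construction of the Hard Instances

### 5.1. Two Domains

**Proposition 1.** Let $n=\lfloor1/\gamma\rfloor$. There is a sample of $2n$ examples with $\pm1$ features and margin $\gamma$, and two domains, such that any classifier depending on $k$ features has accuracy at most $k/n$ on one of them.

*Proof.* Index both examples and features by $\{\pm1\}\times[n]$. Example $(y,a)$ has label $y$. Its feature $(y',b)$ equals $y'$ if $(y',b)=(y,a)$, and $-y'$ otherwise. The average of its features is $y/n$, which gives the margin.

Let the domains be uniform on the two classes. The classifier is constant on the examples whose own feature it does not use, and this constant is wrong for one class. □

### 5.2. Spiked Systems

**Definition 3 (Spiked System).** An $(n,d,B)$-system consists of an indexed family $\Phi$ of $d$ functions $[n]\to\{\pm1\}$, each summing to zero, and a matrix $L_{ab}=\sum_{\phi\in\Phi}c_{a\phi}\phi(b)$ such that:

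1. $L_{aa}\le-B$ for all $a$;
2. $|L_{ab}|\le1$ for all $a\ne b$;
3. $\frac1n\sum_a\big(\sum_\phi c_{a\phi}g_\phi\big)^2\le\frac4d\|g\|_2^2$ for all $g\in\mathbb R^\Phi$.

It is *binary* if $L_{ab}=\pm1$ for all $a\ne b$.

Our first system uses a random small-bias set (Naor & Naor 1993). Low-rank matrices with a dominant diagonal are studied in Alon (2009).

**Lemma 2.** If $n$ is a power of two and $1\le d<n$, there is an $(n,d,B)$-system with $B=\sqrt{d/(8\ln 2n)}$.

*Proof.* Identify $[n]$ with a vector space over $\mathbb F_2$. Let $\Phi$ be a uniformly random set of $d$ nontrivial characters, and put $\lambda=\sqrt{2d\ln2n}\ge1$.

For $t\ne0$, the sum $\sum_{\phi\in\Phi}\phi(t)$ has mean $-d/(n-1)\in[-1,0]$. By the inequality of Hoeffding (1963) for sampling without replacement, it deviates from its mean by more than $\lambda$ with probability at most $2e^{-\lambda^2/(2d)}=1/n$. Hence, for some $\Phi$, all $n-1$ sums are at most $2\lambda$ in absolute value.

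Set $c_{a\phi}=-\phi(a)/(2\lambda)$. Then $L_{ab}=-\sum_\phi\phi(a+b)/(2\lambda)$, which gives properties 1 and 2. By orthogonality of characters, the left side of property 3 equals $\|g\|_2^2/(4\lambda^2)\le4\|g\|_2^2/d$. □

Our second system uses a classical fact (Cameron & Seidel 1973, Calderbank et al. 1997). If $r\ge4$ is a power of four, then $\mathbb R^r$ has $r/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm r^{-1/2}$. The idea of adding a correction inside each basis comes from the equiangular lines of de Caen (2000).

**Lemma 3.** If $r\ge4$ is a power of four and $p$ is even with $2\le p\le r/2$, there is a binary $(pr,\,2r,\,\sqrt r-1)$-system.

*Proof.* Use one of the bases as the coordinate system, and scale $p$ others by $\sqrt r$. This gives $n=pr$ vectors $v_a\in\{\pm1\}^r$. Let $\beta(a)\in[p]$ be the basis containing $v_a$. Within each basis, $\sum_av_av_a^\top=rI$.

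Negate vectors so that the first coordinate is $+1$ throughout half of the bases and $-1$ throughout the others. The vectors of a basis then sum to $\pm r$ times the first unit vector, so all $n$ vectors sum to zero.

Choose signs $\varepsilon_b$ summing to zero within each basis, and an $r\times r$ Hadamard matrix $W$. Let $\Phi$ consist of the functions $b\mapsto v_b(s)$ and $b\mapsto\varepsilon_bW_{s,\beta(b)}$ for $s\in[r]$. Each sums to zero. Give them the coefficients $-v_a(s)/\sqrt r$ and $W_{s,\beta(a)}/r$, respectively. Then
$$L_{ab}=-\frac{\langle v_a,v_b\rangle}{\sqrt r}+\varepsilon_b\,\mathbf 1[\beta(a)=\beta(b)].$$
This equals $\pm1$ off the diagonal and is at most $1-\sqrt r$ on it.

Finally, split $g=(g',g'')$ according to the two kinds of functions. The contribution of $g'$ to $\sum_\phi c_{a\phi}g_\phi$ has mean square $\|g'\|_2^2/r$. By Cauchy–Schwarz, that of $g''$ has square at most $\|g''\|_2^2/r$. Their sum has mean square at most $2\|g\|_2^2/r$, which is property 3. □

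### 5.3. From a System to a Family of Domains

Fix an $(n,d,B)$-system. Let $\Sigma\subset\{\pm1\}^{64}$ consist of the rows of a Hadamard matrix of order 64 and their negatives. The features are indexed by $[64]\times[n]$.

There is one domain for each $(\phi,\sigma,y)\in\Phi\times\Sigma\times\{\pm1\}$, hence $256d$ domains. An example from this domain is obtained by drawing $(i,a)$ uniformly from $[64]\times[n]$. Its label is $y$, and its features are given by
$$y\,x_{jb}=\begin{cases}\sigma_j\phi(b)&\text{if }j\ne i,\\ L_{ab}&\text{if }j=i,\ b\ne a,\\ 1&\text{if }(j,b)=(i,a).\end{cases}\tag{1}$$
The sample consists of all these examples. Its features are $\pm1$ if the system is binary.

## 6. Theoretical Analysis

### 6.1. Lower Bounds

**Lemma 4.** The sample (1) has margin $(B+1)/(64n)$. Every affine function of at most $7n$ features has accuracy at most $1/4$ on some domain.

*Proof.* Every $\phi$ sums to zero, and hence so does every row of $L$. Therefore $\sum_{j,b}y\,x_{jb}=1-L_{aa}\ge B+1$, and the uniform vote has the stated margin.

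Let $F(x)=\langle w,x\rangle+w_0$, where $w$ has at most $7n$ nonzero entries. Put
$$g_{j\psi}=\sum_bw_{jb}\psi(b),\qquad M=\max_{\psi\in\Phi,\ \sigma\in\Sigma}\ \sum_j\sigma_jg_{j\psi}.$$
The Hadamard rows are orthogonal, so
$$\sum_jg_{j\psi}^2\le M^2\quad\text{for every }\psi\in\Phi.\tag{2}$$

Choose $(\phi,\sigma)$ with $\sum_j\sigma_jg_{j\phi}=-M$, and choose $y$ with $yw_0\le0$. In the domain $(\phi,\sigma,y)$, every example $(i,a)$ with $w_{ia}=0$ satisfies
$$yF(x)\le-M+e(i,a),\qquad e(i,a)=-\sigma_ig_{i\phi}+\sum_\psi c_{a\psi}g_{i\psi}.$$

By (2), the first term of $e$ has mean square at most $M^2/64$ over all pairs $(i,a)$. By property 3 and (2), the second has mean square at most
$$\frac1{64}\cdot\frac4d\sum_\psi\sum_ig_{i\psi}^2\le\frac{4M^2}{64}.$$
So $e$ has mean square at most $9M^2/64$, and $e>M$ on at most a fraction $9/64$ of the pairs. This also holds when $M=0$, since then $e=0$.

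At most a fraction $7/64$ of the pairs have $w_{ia}\ne0$. Thus $yF(x)>0$ with probability at most $16/64$. □

**Theorem 5.** There is an absolute constant $c>0$ with the following property. For $2\le K\le\gamma^{-2}$, there are samples of size $m\le\gamma^{-4}$ and margin $\gamma$, each with $K$ domains, on which every simultaneously weak combination uses at least

- **(a)** $c\big(\gamma^{-1}+\min(K^2,\gamma^{-1}\sqrt K)\big)$ stumps, with $\mathcal H$ binary;
- **(b)** $c\,\gamma^{-1}\sqrt{K/\ln(1/\gamma)}$ stumps, with $\mathcal H$ real-valued.

*Proof.* Domains may be repeated, so it suffices to use at most $K$. Proposition 1 gives a bound of order $1/\gamma$. This proves both parts when $K<2^{16}$, so assume $K\ge2^{16}$.

(a) Let $r$ be the largest power of four with $r\le K/2^{14}$. Then $r\ge4$ and $128\sqrt r\le1/\gamma$. Let $p$ be the largest even integer not exceeding $\min\big(r/2,\ 1/(64\gamma\sqrt r)\big)$. This minimum is at least 2.

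Lemmas 3 and 4 give $512r\le K$ domains and margin $1/(64p\sqrt r)\ge\gamma$. More than $7pr=\Omega(\min(K^2,\sqrt K/\gamma))$ stumps are needed. We take the harder of this instance and that of Proposition 1.

(b) If $K>1/\gamma$, part (a) already suffices. Otherwise put $d=\lfloor K/256\rfloor$ and $B_0=\sqrt{d/(16\ln(1/\gamma))}$. Let $n$ be the largest power of two not exceeding $(1+B_0)/(64\gamma)$.

Then $n>1/(128\gamma)>d$ and $2n\le\gamma^{-2}$, so Lemma 2 gives a system with $B\ge B_0$. By Lemma 4, the margin is at least $\gamma$, and more than $7n=\Omega(B_0/\gamma)$ stumps are needed.

In both constructions, a domain has at most $64n\le\gamma^{-2}$ examples. Hence $m\le\gamma^{-4}$. □

### 6.2. A Hyperplane Whose Ties Have Low Rank

For a finite set $J$ of stumps, the *rank of $Y\subseteq Z$ on $J$* is the rank of the matrix $(u_z(h))_{z\in Y,h\in J}$.

The next lemma adapts the usual proof of the ham sandwich theorem. It uses the Borsuk–Ulam theorem: every continuous odd map $S^{N-1}\to\mathbb R^{N-1}$ has a zero (see Matoušek 2003).

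**Lemma 6.** For any finite $J$ and any domains $D_1,\dots,D_K$, there is a combination $F$ of $J$ such that $D_j(yF(x)\ge0)>1/2$ for all $j$, and $\{z:F(x)=0\}$ has rank less than $2K$ on $J$.

*Proof.* We first treat $N$ distributions $\mu_1,\dots,\mu_N$, and obtain $\mu_j(yF(x)\ge0)\ge1/2$ with ties of rank less than $N$.

View each $u_z$ as a vector in $\mathbb R^J$. If these vectors have rank less than $N$, take $F=0$. Otherwise, choose an $N$-dimensional subspace $E$ in which no nonzero vector is orthogonal to $N$ linearly independent vectors $u_z$. A generic subspace satisfies these finitely many conditions.

For $w\in E$, let $t_j(w)$ be the midpoint of the interval of medians of $\langle w,u_z\rangle$ under $\mu_j$. This function is continuous and odd. Applying Borsuk–Ulam to $(t_j-t_N)_{j<N}$ gives $w\ne0$ for which all $t_j(w)$ are equal. After negating $w$ if necessary, they are nonnegative. Then $\mu_j(\langle w,u_z\rangle\ge0)\ge1/2$ for all $j$. The ties have rank less than $N$ by the choice of $E$.

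To make the inequalities strict, pick $z_j$ with $D_j(z_j)>0$. Replace $D_j$ by two distributions: the point mass at $z_j$, and $D_j$ conditioned on $z\ne z_j$. Omit the latter if $D_j(z_j)=1$. The first part, with $N\le2K$, gives
$$D_j(yF(x)\ge0)\ge D_j(z_j)+\tfrac12\big(1-D_j(z_j)\big)>\tfrac12.\qquad\square$$

### 6.3. Breaking the Ties

**Lemma 7.** Suppose that $Z$ has margin $\gamma$, and let $R\ge1$ be an integer. There is a set $J$ of stumps with the following property. For every $Y\subseteq Z$ of rank at most $R$ on $J$, there are a set $J'$ and a combination $G$ of $J\cup J'$ such that $yG(x)>0$ on $Y$ and
$$|J|+|J'|=O\big((R+\sqrt R/\gamma)\ln m\big).$$
If $\mathcal H$ is binary, the statement also holds with the bound $O((R^4+1/\gamma)\ln m)$.

Step 1 below is a compression-type union bound (Littlestone & Warmuth 1986). Step 2 uses a volumetric spanner (Hazan & Karnin 2016), obtained by determinant exchange as in Bhaskara et al. (2023).

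*Proof.* Let $\pi$ be as in Definition 1. Set $\delta=\gamma/(2+2\sqrt{2R})$ for the first bound and $\delta=\gamma/4$ for the second. Put $k=R+\lceil5\ln m/\delta\rceil$.

If $k>m$, let $J$ consist of at most $m$ stumps whose span on $Z$ contains $\mathbb E_\pi h$, and let $G$ be that vote. We now assume $k\le m$.

**Step 1: choosing $J$.** Draw $h_1,\dots,h_k$ independently from $\pi$, and let $J$ be the set of draws.

Consider sequences $I\in[k]^R$ and $Q=(z_1,\dots,z_{2R})\in Z^{2R}$. Write $u_z^I=(u_z(h_i))_{i\in I}$. Let $U$ be the matrix with columns $u^I_{z_1},\dots,u^I_{z_{2R}}$, and let $U^+$ be its pseudoinverse. For $z\in Z$, define
$$c(z)=U^+u_z^I,\qquad \hat u_z=\sum_{i=1}^{2R}c_i(z)\,u_{z_i},\qquad A_z=\{h:u_z(h)\ne\hat u_z(h)\}.$$
The sets $A_z$ depend only on $Q$ and on the draws indexed by $I$.

Condition on these draws, and fix a union of at most $R$ sets $A_z$. If its $\pi$-measure is at least $R\delta$, the other draws all miss it with probability at most $e^{-R\delta(k-R)}\le m^{-5R}$. There are at most $m^{4R}$ choices of $I$, $Q$ and the examples defining the union. We can therefore fix the draws so that, for all $I$ and $Q$,

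> (P) every union of at most $R$ sets $A_z$ that is disjoint from $J$ has measure less than $R\delta$.

**Step 2: a low-rank model of $Y$.** Let $Y\ne\emptyset$ have rank $\rho\le R$ on $J$. Choose $I$ so that its columns span all columns of the $Y\times J$ matrix. We claim that some $Q\in Y^{2R}$ satisfies
$$Uc(z)=u_z^I\quad\text{and}\quad\|c(z)\|_2\le1\qquad\text{for all }z\in Y.\tag{3}$$

This is clear if $\rho=0$. Otherwise, work in the span of the vectors $u_z^I$, $z\in Y$, and choose $Q$ to maximize the determinant of $S=UU^\top$ on that span. The maximum is positive, which gives the first part of (3).

Put $\tau_z=\langle u_z^I,S^{-1}u_z^I\rangle=\|c(z)\|_2^2$. Since $\sum_i\tau_{z_i}=\rho$, some $\tau_{z_i}$ is at most $1/2$. Replacing this $z_i$ by $z$ multiplies the determinant by
$$(1-\tau_{z_i})(1+\tau_z)+\langle u^I_{z_i},S^{-1}u_z^I\rangle^2.$$
This factor is at most 1, so $\tau_z\le1$. This proves (3).

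By the choice of $I$, the linear relations in (3) extend to all of $J$. Thus $A_z\cap J=\emptyset$ for every $z\in Y$. By Cauchy–Schwarz, we also have $|\hat u_z|\le\sqrt{2R}$.

**Step 3: setting rare stumps aside.** Start with $A=\emptyset$. While some $z\in Y$ has $\pi(A_z\setminus A)\ge\delta$, add $A_z$ to $A$. By (P), fewer than $R$ additions occur. At the end,
$$\pi(A)<R\delta,\qquad\pi(A_z\setminus A)<\delta\quad\text{for all }z\in Y.$$

For the first bound, $|u_z-\hat u_z|\le1+\sqrt{2R}$ now gives
$$\Big|\int_{A^c}(u_z-\hat u_z)\,d\pi\Big|\le\frac\gamma2\qquad\text{for all }z\in Y,\tag{4}$$
and we have $\pi(A)\le\gamma\sqrt R$.

For the binary bound, we enlarge $A$. The functions $\hat u_z^2-1$ lie in the span of the products $u_{z_i}u_{z_j}$, whose dimension is at most $1+\binom{2R}2\le2R^2$. Select at most $2R^2$ examples of $Y$ whose functions $\hat u_z^2-1$ span those of all examples of $Y$. Add their sets $A_z$ to $A$.

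The selected functions vanish outside the new $A$, and hence all of them do. So $|\hat u_z|=1$ outside $A$ for every $z\in Y$. The integral in (4) is then at most $2\delta=\gamma/2$ in absolute value, and $\pi(A)\le3R^2\delta\le\gamma R^2$.

**Step 4: building $G$.** In both cases, Definition 1 and (4) imply
$$\int_{A^c}\hat u_z\,d\pi+\int_Au_z\,d\pi\ge\frac\gamma2\qquad\text{for all }z\in Y.$$
The first integral is a linear function of $u_z^I$. It therefore equals $yG_1(x)$ for a combination $G_1$ of $J$. If $\pi(A)=0$, take $G=G_1$.

Otherwise, draw $s$ stumps from $\pi$ conditioned on $A$, and let $G_2$ be $\pi(A)$ times their average. By Hoeffding's inequality, $yG_2(x)\le\int_Au_z\,d\pi-\gamma/2$ has probability at most $\exp(-s\gamma^2/(8\pi(A)^2))$ for each $z$.

Take $s=1+\lfloor8(\pi(A)/\gamma)^2\ln m\rfloor$. Some outcome avoids all these events, and then $G=G_1+G_2$ works. We have $s=O(R\ln m)$ in the first case and $s=O(R^4\ln m)$ in the second. Adding $k$ gives the stated bounds. □

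### 6.4. Upper Bounds

**Theorem 8.** Suppose that $Z$ has margin $\gamma$ and that $K\le\gamma^{-2}$. Any $K$ domains on $Z$ admit a simultaneously weak convex combination of $O(\gamma^{-1}\sqrt K\ln m)$ stumps. If $\mathcal H$ is binary, they also admit one of $O((\gamma^{-1}+K^4)\ln m)$ stumps.

*Proof.* Take $J$ from Lemma 7 with $R=2K$, and then $F$ from Lemma 6. Apply Lemma 7 to $Y=\{z:F(x)=0\}$ to obtain $G$.

For small $\varepsilon>0$, the combination $F+\varepsilon G$ is correct on every example with $yF(x)\ge0$. It is therefore simultaneously weak. The sizes follow from Lemma 7, since $K\le\sqrt K/\gamma$. □

## 7. An Algorithm for Two Domains

Theorem 8 is an existence result, and it does not quantify the advantage over chance. For two labeled domains and binary stumps, we can do better.

A *weak learner* receives a distribution $D$ on $Z$ and returns a stump with $\mathbb E_D[yh(x)]\ge\gamma$. Such a stump always exists when $Z$ has margin $\gamma$.

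**Theorem 9.** Let $\mathcal H$ be binary, and let $D_1,D_2$ be labeled domains. With $O(\gamma^{-1}\ln(1/\gamma))$ calls to a weak learner, one can build a convex combination of its answers whose error is at most $1/2-\gamma/4$ on each domain.

*Proof.* Associate with a classifier $H$ the point
$$P(H)=\big(\mathbb E_{D_1}[yH(x)]-\gamma/2,\ \ \mathbb E_{D_2}[yH(x)]-\gamma/2\big).$$
The algorithm stops as soon as it meets a point with both coordinates nonnegative.

**Initialization.** Let $h_\lambda$ be the answer on $\lambda D_1+(1-\lambda)D_2$. Unless we stop, $P_1(h_1)>P_2(h_1)$ and $P_1(h_0)<P_2(h_0)$. With $O(\ln(1/\gamma))$ calls, bisection finds $\lambda,\lambda'$ with $|\lambda-\lambda'|\le\gamma/8$ such that $p=P(h_\lambda)$ and $q=P(h_{\lambda'})$ satisfy $p_1\ge p_2$ and $q_1\le q_2$.

Both points have inner product at least $\gamma/4$ with $(\lambda,1-\lambda)$. So the segment $[p,q]$ contains a point $(t,t)$ with $t\ge\gamma/4$. Unless we stop, $p_2<0<p_1$ and $q_1<0<q_2$. The segment then meets the axes at $(a,0)$ and $(0,b)$, with $a,b\ge\gamma/4$.

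**Invariant.** We maintain such a segment, a combination $G$ and a stump $h$. Write $C=\{z:G(x)=0\}$. The points $p$ and $q$ belong to the classifiers that equal $\operatorname{sgn}G$ outside $C$ and, respectively, $h$ and $-h$ on $C$. These classifiers are the signs of $G\pm\varepsilon h$ for small $\varepsilon>0$. Initially, $G=h_\lambda+h_{\lambda'}$ and $h=h_\lambda$.

**Iteration.** Put $M_j=D_j(C)$, which is positive because $p_j\ne q_j$. Call the weak learner on the normalized restriction of $D_1/a+D_2/b$ to $C$, and let $h'$ be its answer. Let $r=P(\operatorname{sgn}(G+\varepsilon h'))$ for small $\varepsilon>0$.

The linear form $\ell(v)=v_1/a+v_2/b$ equals 1 on $[p,q]$. At the midpoint of this segment, the contribution of $C$ cancels. Hence
$$\ell(r)\ge1+\gamma\,(M_1/a+M_2/b).$$
Unless we stop, $r$ has one negative and one positive coordinate.

Suppose that $r_1<0<r_2$. Replace $q$ by $r$ and $G$ by $G+\varepsilon(h+h')$, which preserves the description of $p$ and $q$. Since $\ell\ge1$ on $[p,r]$, the new intercepts satisfy $a'\ge a$ and $b'\ge b$. Moreover, $p_1\ge a$ and $p_1-r_1\le2M_1$, so
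$$\frac{b'}b=1+\frac{p_1}{p_1-r_1}\big(\ell(r)-1\big)\ge1+\frac\gamma2.$$

If instead $r_2<0<r_1$, replace $p$ by $r$, $G$ by $G+\varepsilon(h'-h)$, and $h$ by $h'$. The symmetric computation gives $b'\ge b$ and $a'\ge(1+\gamma/2)a$.

The product $ab$ starts at $\gamma^2/16$ or more and never exceeds 1. Each iteration that does not stop multiplies it by at least $1+\gamma/2$. The bound on the number of calls follows. □

## 8. Discussion about Weak DA Hypotheses

**The cap on the number of stumps.** By Proposition 1, no constant $K_{\rm MAX}$ ensures a hypothesis that beats chance on both the source and the target. With $K$ sources, Theorem 5 shows that Condition 1 alone can force a cap of nearly $\sqrt K/\gamma$. These limits do not depend on how stumps are drawn or how their weights are optimized.

**Oblique trees.** Proposition 1 covers every aggregation rule, so trees can still need order $1/\gamma$ features. On binary features, however, an unrestricted tree can fit the sample using $O(\gamma^{-1}\ln m)$ of them, by Alon et al. (2023). The growth with $K$ in Theorem 5(a) is therefore a cost of linear aggregation.

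**Ties and margins.** The lower bounds remain true if a zero output is assigned a fixed label: when $w_0=0$ in Lemma 4, choose the opposite label for $y$. They do not apply to ties broken by independent coin flips. Exact ties also matter for real-valued features. If these are in general position, the ties of Lemma 6 are linearly independent, and $2K$ stumps suffice.

What survives perturbation is a statement about margins. If every feature in (1) moves by at most $\eta$, each convex combination of at most $7n$ stumps has $yF(x)\le\eta$ on three quarters of some domain. Each such example is misclassified or lies in a narrow margin band, which are the two events that SLDAB penalizes.

**Scope of the upper bounds.** Theorems 8 and 9 use labels from all domains, and their coefficients can be very unequal. They do not guarantee the margin and divergence requirements of Condition 2.

## 9. Conclusion

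Under a common margin $\gamma$, being weak on $K$ domains, for $2\le K\le\gamma^{-2}$, takes $\sqrt K/\gamma$ real-valued stumps in the worst case, up to logarithms. Binary stumps follow the same law when $K\ge\gamma^{-2/3}$, and need only about $1/\gamma$ when $K\le\gamma^{-1/4}$. The binary case between these thresholds remains open. It is also open whether the sizes in Theorem 8 can be achieved with an advantage and a margin that are polynomial in $\gamma$.
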